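\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dm}{\Delta_{\mathrm{merge}}}

\begin{document}

\title{Minimax estimation and group recovery in tree-aggregated
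compositional regression under measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In microbiome studies, taxa that are close in a tree may share a regression
coefficient, and their abundances are recorded with error. Li and Wang (2026)
gave finite-sample guarantees for estimating such coefficients and recovering
the subtrees on which they are constant. For a few large groups covering $p$
taxa, their guarantees require a sample size $n$ of order $p^2\log p$. We show
that order $\log p$ suffices when the covariates and errors are sub-Gaussian
vectors and the design is well conditioned. In this setting we determine the
minimax prediction rate on every tree, including its dependence on the error
level and the number of replicates, and attain it in polynomial time. A
debiasing step based on online learning then estimates all subtree averages
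without sparsity of the precision matrix. For exact group recovery, we give
upper and lower bounds on the required separation that agree up to constants
outside an explicit intermediate range. The separation depends on the shape of
the tree. With $s$ active nodes and unit scales, it has order
$\sqrt{\log(p)/n}$ on complete binary trees, but order
$\sqrt{\log(p)/n}+s\log(p)/n$ on wide taxonomies.
\end{abstract}

\section{Introduction}

Log-contrast models relate an outcome to covariates that carry only relative
information \citep{ab,lin}. When the covariates are the leaves of a known tree,
a coefficient vector with many nonzero entries may still have a short
description, because whole subtrees can share one value. This observation
underlies the aggregation methods of \citet{yb} and \citet{bien} and the testing
procedures of \citet{shao}.

Sequencing data add a second difficulty, since the recorded proportions are
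noisy. For sparse coefficients, subtracting the error covariance from the Gram
matrix restores consistency \citep{lw12,dz}, and \citet{brt} obtained minimax
rates. \citet{bck} obtained coordinatewise rates under a diagonal error
covariance and a row-sparse precision matrix, and \citet{zw} studied debiasing
in log-contrast models. \citet{dang} give minimax rates for a different target,
prediction from noisy covariates under source conditions. The closest work to
ours is \citet{liwang}, whose estimator TARCO combines the correction with a
tree penalty. Their Theorems 6 and 8 bound its prediction and estimation errors
and give a separation at which thresholding recovers the subtree groups. These
bounds grow with the number of active leaves for every choice of penalty
weights, and no lower bounds accompany them. We ask what accuracy and what
separation the problem itself requires.

We propose a two-step estimator. The first step runs the projected gradient
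method of \citet{xfn} on the corrected loss. The second is a one-step bias
correction in the sense of \citet{zz}. Without measurement error, \citet{jm}
avoid sparsity of the precision matrix by choosing the correction direction from
the design and then conditioning on the design. That argument is unavailable
here, because the residual is correlated with the observed covariates. We learn
the direction sequentially instead, using Blackwell's approachability strategy
with exponential weights \citep{black,cbl}. The aim of driving an average
gradient to zero is known as gradient equilibrium \citep{ajt,lee}. In our
setting it gives an approximate inverse of the latent population Gram matrix
from noisy data, with no sparsity assumption on either covariance.

Table~\ref{tab} illustrates the gain. Our lower bounds show that the prediction
rate cannot be improved on any tree, jointly in the sample size, the error level
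and the number of replicates. For group recovery, the optimal separation
contains a second term that is present on wide trees and absent on complete
binary trees. These results assume joint sub-Gaussian tails and an eigenvalue
bound, whereas \citet{liwang} assume coordinatewise tails and compatibility. We
show that some joint condition is necessary, and we also sharpen their bounds
under their own hypotheses. Section~\ref{sec:method} describes the method,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc}
discusses what remains open. All proofs are in the Supplementary Material at the
end of the paper.

\begin{table}[htbp]
\centering
\caption{Orders of the guarantees for a bounded number of groups, each with
order $p$ leaves. Coefficients, gaps and noise levels have order one, the error
covariance is known, and Condition~\ref{cond} holds. No penalty weights improve
the middle column (Section~\ref{sec:compare}).}
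\label{tab}
\begin{tabular}{lcc}
\toprule
 & \citet{liwang} & This paper\\
\midrule
Prediction error & $p^3\log(p)/n$ & $p\log(p)/n$\\
Largest coefficient error & $p\sqrt{\log(p)/n}$ & $\sqrt{p\log(p)/n}$\\
Sample size for these bounds & $p^2\log p$ & $\log p$\\
Sample size for exact group recovery & $p^2\log p$ & $\log p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}
\label{sec:method}

\subsection{Model setup and node sparsity}

Let $\cB=\{b\in\R^p:\one_p^\top b=0\}$, and let $H$ be the orthogonal projection
onto $\cB$. For a latent composition $X_i$, let $Z_i$ be $H\log X_i$ minus its
mean. The centered response follows
\[
y_i=Z_i^\top\beta^*+e_i,\qquad \beta^*\in\cB,\qquad i=1,\ldots,n.
\]
This is the model of \citet{liwang}. Multiplication by $H$ maps their additive
log ratios one-to-one to our coordinates and preserves inner products with
vectors in $\cB$. Write $Q_Z=n^{-1}\sum_iZ_iZ_i^\top$ and $Q_0=\E Q_Z$. An
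unlabelled norm is Euclidean for vectors and spectral for matrices.

We are given a rooted tree with leaves $1,\ldots,p$ in which each internal node
$u$ has $\deg(u)\geq2$ children. It has fewer than $2p$ nodes. Node $k$ has leaf
set $L_k$, of size $w_k$ and with indicator vector $\one_{L_k}$. For
$1\leq s\leq p$, we say that $\beta^*$ has \emph{node sparsity} at most $s$ if
$\beta^*=\sum_k\gamma_k\one_{L_k}$, with the sum over non-root nodes and at most
$s$ nonzero $\gamma_k$.

Number the leaves in depth-first order, so that every $L_k$ is an interval. A
\emph{jump} of $b$ is an index $j$ with $b_j\neq b_{j+1}$. Let $\cS_J$ be the
set of vectors in $\cB$ with at most $J$ jumps. Node sparsity at most $s$
implies $\beta^*\in\cS_{2s}$.

\subsection{Measurement error and replicates}

Multiplicative errors in the abundances become additive on the log scale, so we
observe $y_i$ and $\widetilde Z_i=Z_i+U_i$. The error $U_i\in\cB$ has mean zero
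and covariance $\Sigma_U$. Two auxiliary replicates of one unit, subtracted and
divided by $\sqrt2$, give a centered vector with covariance $\Sigma_U$. Suppose
that disjoint pairs of replicates supply $m$ such differences
$U'_1,\ldots,U'_m$. The corrected Gram matrix and the score are
\begin{equation}
\widehat Q=\frac1n\sum_{i=1}^n\widetilde Z_i\widetilde Z_i^\top
-\frac1m\sum_{l=1}^mU'_lU_l'^\top,\qquad
\widetilde q=\frac1n\sum_{i=1}^n\widetilde Z_iy_i.
\label{eq:gram}
\end{equation}
We write $m=\infty$ when $\Sigma_U$ is known. It then replaces the second
average in $\widehat Q$.

\subsection{Tree groups and tree shape}

The target partition $\cG^*$ consists of the maximal sets $L_k$ on which
$\beta^*$ is constant. Let $\cM$ be the set of nodes on whose leaves $\beta^*$
is not constant. \citet{liwang} measure separation by
$\Dm=\min_{u\in\cM}\max_{i,j\in L_u}|\beta^*_i-\beta^*_j|$, with
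$\min\varnothing=\infty$. Our upper bounds use a measure that gives credit to
large groups. With $\mu_k=w_k^{-1}\one_{L_k}^\top\beta^*$, put
\[
d_\mu(u)=\max_{k,l:\ L_k,L_l\subseteq L_u}
\frac{2|\mu_k-\mu_l|}{w_k^{-1/2}+w_l^{-1/2}},
\qquad \Delta_w=\min_{u\in\cM}d_\mu(u).
\]
Then $d_\mu(u)=0$ exactly when $u\notin\cM$. Taking $k$ and $l$ to be groups
shows that
\begin{equation}
\Delta_w\geq\sqrt{w_{\min}}\,\Dm\geq\Dm,
\label{eq:sep}
\end{equation}
where $w_{\min}$ is the smallest group size.

\begin{definition}[Isolation number]
The isolation number of the tree is
\[
D=\max_{1\leq j\leq p}\Big[1+\sum_{u\text{ internal}:\ j\in L_u}\{\deg(u)-1\}\Big].
\]
\end{definition}

The bracket counts the blocks of the coarsest subtree partition in which leaf
$j$ stands alone. Thus $2\leq D\leq p$. A complete binary tree has
$D=1+\log_2p$, whereas a taxonomy of height $h$ has $D\geq p^{1/h}$.

\subsection{Corrected two-step estimator}
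\label{sec:est}

The procedure uses $s$ and the quantities $K,R,\eps,\omega$ defined in
Section~\ref{sec:assume}. Divide the data into two disjoint halves, each with
$n'=\lfloor n/2\rfloor$ observations and $m'=\lfloor m/2\rfloor$ differences.

\paragraph{Step 1: projected gradient descent.}
Compute $\widehat Q$ and $\widetilde q$ from the first half, and set
$J=2s\lceil33K^4\rceil$. Starting from $b_0=0$, let
\begin{equation}
b_{t+1}=\text{a point of $\cS_J$ nearest to }
b_t+K^{-1}(\widetilde q-\widehat Qb_t).
\label{eq:pgd}
\end{equation}
Let $\widehat\beta$ be any iterate with $t\geq4K^2\log(1+R/\eps)$.

\paragraph{Step 2: sequential debiasing.}
Index the second half by $t=1,\ldots,n'$. Draw independent Bernoulli variables
$I_t$ with mean $\pi=\min\{1,m'/(2n')\}$, and set
\[
G_t=\widetilde Z_t\widetilde Z_t^\top-\pi^{-1}I_t\,U'U'^\top.
\]
A new difference $U'$ is used each time $I_t=1$, and $U'=0$ if none is left. For
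$m=\infty$, set $G_t=\widetilde Z_t\widetilde Z_t^\top-\Sigma_U$.

Fix a contrast $\phi\in\cB$ with $\|\phi\|\leq1$, a finite set $\cA=-\cA$ in the
unit ball of $\cB$, and $x\geq1$. Put $\eta=(x+\log|\cA|)^{1/2}/(n\omega)$ and
$S_0=0$. For $t=1,\ldots,n'$, compute
\begin{equation}
u_t=\frac{\sum_{a\in\cA}a\exp(\eta a^\top S_{t-1})}
{\sum_{a\in\cA}\exp(\eta a^\top S_{t-1})},\qquad
v_t=\frac{Ku_t}{\|u_t\|},\qquad
S_t=S_{t-1}+\phi-G_tv_t,
\label{eq:online}
\end{equation}
with $v_t=0$ if $u_t=0$. With $\bar v=\sum_tv_t/n'$, estimate $\phi^\top\beta^*$
by
\begin{equation}
\widehat\theta(\phi)=\phi^\top\widehat\beta
+\bar v^\top(\widetilde q-\widehat Q\widehat\beta).
\label{eq:debias}
\end{equation}
The normalization in \eqref{eq:online} keeps $\|\bar v\|\leq K$. This controls
the variance even though $\bar v$ may be dense.

\subsection{Grouping rule and computation}

Take $\cA=\{\pm H\one_I/\sqrt{|I|}:I\text{ an interval of leaves}\}$ and
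$x=3\log p$. For each node, set
\[
\widehat\mu_k=w_k^{-1/2}\,\widehat\theta(H\one_{L_k}/\sqrt{w_k}).
\]
The values at the leaves form a vector $\check\beta$. For a threshold $t$, let
$\widehat\cG(t)$ consist of the maximal sets $L_u$ with
$d_{\widehat\mu}(u)\leq t$.

Averaging over blocks preserves the zero sum. The projection in \eqref{eq:pgd}
is therefore an ordinary least squares segmentation, which dynamic programming
solves in $O(Jp^2)$ operations \citep{al}. With cumulative sums, one round of
\eqref{eq:online} costs $O(p^2)$, so all $\widehat\mu_k$ cost $O(np^3)$. The
procedure needs neither a positive semidefinite projection nor a reference
component.

\section{Theoretical properties}
\label{sec:theory}

\subsection{Stochastic assumptions and a common event}
\label{sec:assume}

\begin{condition}[Design and errors]
\label{cond}
The triples $(Z_i,U_i,e_i)$ are independent and identically distributed, $U_i$
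is independent of $(Z_i,e_i)$, and $\E(Z_ie_i)=0$. The replicate errors are
independent copies of $U_1$, independent of the primary sample. For some
$K\geq2$, $\sigma>0$ and $\tau\geq0$, and all $v\in\cB$ and $t\in\R$, we have
$v^\top Q_0v\geq\|v\|^2/K$ and
\[
\E e^{Z_i^\top v}\leq e^{K\|v\|^2/2},\qquad
\E e^{U_i^\top v}\leq e^{K\tau^2\|v\|^2/2},\qquad
\E e^{te_i}\leq e^{K\sigma^2t^2/2}.
\]
\end{condition}

The eigenvalues of $Q_0$ on $\cB$ then lie in $[1/K,K]$. The simulation designs
of \citet{liwang} satisfy the condition with $K=3$ for every $p$.

Let $\cP$ be the class of models that satisfy Condition~\ref{cond}, have node
sparsity at most $s$, and have $\|\beta^*\|\leq R$. The noise levels of the
score and of the Gram matrix are $\eps$ and $\omega$, where
\[
\eps^2=\frac{(1+\tau^2)(\sigma^2+\tau^2R^2)}{n}+\frac{\tau^4R^2}{m},
\qquad
\omega^2=\frac{(1+\tau^2)^2}{n}+\frac{\tau^4}{m}.
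\]
Positive constants $c$ and $C$ depend only on $K$ and may change between
occurrences. We write $\log_+x=\max(\log x,0)$. Our sample size requirement is
\begin{equation}
n\wedge m\geq C_0(1+\tau^2)^2s\log p,
\label{eq:N}
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $K$.

\begin{lemma}[Common stochastic event]
\label{lem:event}
Consider a model in $\cP$, and let $\xi=\widetilde q-\widehat Q\beta^*$ with
$\widehat Q,\widetilde q$ as in \eqref{eq:gram}. For $u,v$ in the unit ball of
$\cB$ and $|\lambda|\leq c\sqrt{n\wedge m}$,
\begin{equation}
\E\exp(\lambda u^\top\xi/\eps)\leq e^{C\lambda^2},\qquad
\E\exp\{\lambda u^\top(\widehat Q-Q_0)v/\omega\}\leq e^{C\lambda^2}.
\label{eq:mgf}
\end{equation}
Let $1\leq x\leq c(n\wedge m)$, and let $\mathcal U$ be a union of at most $e^x$
subspaces of $\cB$, each of dimension at most $x$. With probability at least
$1-Ce^{-x}$, all unit vectors $u,v\in\mathcal U$ satisfy
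\begin{equation}
|u^\top\xi|\leq C\eps\sqrt x,\qquad
|u^\top(\widehat Q-Q_0)v|\leq C\omega\sqrt x.
\label{eq:unif}
\end{equation}
The bounds on $\widehat Q-Q_0$ also hold for $Q_Z-Q_0$.
\end{lemma}

\subsection{Prediction and estimation bounds}

\begin{theorem}[Prediction and estimation]
\label{th:est}
Assume \eqref{eq:N}. For every tree and every model in $\cP$, with probability
at least $1-Cp^{-2}$, the error $h=\widehat\beta-\beta^*$ satisfies
\begin{equation}
\max\{\|h\|^2,\ h^\top Q_0h,\ h^\top Q_Zh\}\leq C\eps^2s\log(ep/s),
\label{eq:pred}
\end{equation}
and the debiased estimates satisfy
\begin{equation}
\|\check\beta-\beta^*\|_\infty\leq\max_k\sqrt{w_k}\,|\widehat\mu_k-\mu_k|
\leq r_n:=C\eps\big(\sqrt{\log p}+s\omega\log p\big).
\label{eq:sup}
\end{equation}
\end{theorem}

The bounds involve neither $\|\beta^*\|_1$, nor the size of the largest subtree,
nor a tree-dependent compatibility constant. The leading term of $r_n$ is also
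free of $s$.

\subsection{Group recovery}

\begin{corollary}[Recovery in polynomial time]
\label{cor:rec}
In the setting of Theorem~\ref{th:est}, suppose $\Delta_w>4r_n$ and
$2r_n\leq t<\Delta_w-2r_n$. Then $\widehat\cG(t)=\cG^*$ with probability at
least $1-Cp^{-2}$.
\end{corollary}

The term $s\omega\log p$ comes from node effects that are too weak to locate.
Under a separation condition, such effects can sit only on branches that leave a
path toward a strong effect. The isolation number counts these branches, and the
next theorem exploits this restriction. Its procedure compares all candidate
partitions and does not run in polynomial time.

\begin{theorem}[Recovery adapted to the tree]
\label{th:tree}
Assume \eqref{eq:N}. For every tree, there is a procedure that returns $\cG^*$
with probability at least $1-Cp^{-2}$ at every model in $\cP$ with
\[
\Delta_w\geq C\eps\big(\sqrt{\log p}+s\omega\log D\big).
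\]
There is such a procedure for $\Delta_w\geq C\eps\sqrt{\log p}$ if, in addition,
\begin{equation}
n\wedge m\geq C_0(1+\tau^2)^2s(D+\log p)\log(es).
\label{eq:N2}
\end{equation}
\end{theorem}

\subsection{Minimax lower bounds}

The lower bounds hold tree by tree, already within the Gaussian models of $\cP$.

\begin{theorem}[Lower bounds]
\label{th:low}
Assume \eqref{eq:N}, $p\geq C_0$, $6\leq s\leq p/4$ and
$s\eps^2\log p\leq R^2$. Fix any tree.
\begin{enumerate}
\item[(a)] For every estimator $\widehat b$, there is a model in $\cP$ under
which, with probability at least $1/4$,
\[
(\widehat b-\beta^*)^\top Q_0(\widehat b-\beta^*)\geq c\eps^2s\log(ep/s).
\]
\item[(b)] The same statement holds for the event
\[
\|\widehat b-\beta^*\|_\infty\geq
c\eps\big\{\sqrt{\log p}+s\omega\log_+(p/s^2)\big\}.
\]
\item[(c)] Suppose also that no leaf is a child of the root and that
$\eps^2\log p\leq\sigma^2$. Every estimator of $\cG^*$ errs with probability at
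least $1/4$ at some model in $\cP$ with
\[
\Dm\geq c\eps\big\{\sqrt{\log p}+s\omega\log_+(D/s^2)\big\}.
\]
\end{enumerate}
\end{theorem}

Thus \eqref{eq:pred} is minimax optimal. So is \eqref{eq:sup} when
$s\omega\sqrt{\log p}\leq1$, or when $p\geq s^{2+\iota}$ for a fixed $\iota>0$.
For group recovery, let $\Delta^*$ be the infimum of those $\Delta$ for which
some procedure has error probability below $1/4$ at every model in $\cP$ with
$\Dm\geq\Delta$.

\begin{corollary}[Minimax separation]
\label{cor:sharp}
Under the assumptions of Theorem~\ref{th:low}(c),
\[
\Delta^*\asymp\eps\big\{\sqrt{\log p}+s\omega\log_+(D/s^2)\big\}
\]
in each of the following cases: (i) $s\omega\log D\leq\sqrt{\log p}$;
(ii) $D\geq s^{2+\iota}$, with constants depending also on $\iota>0$;
(iii) condition \eqref{eq:N2} holds.
\end{corollary}

For example, take $\sigma=\tau=R=1$ and $m\geq n$. On a complete binary tree,
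$\Delta^*\asymp\sqrt{\log(p)/n}$ as soon as $n\geq Cs\log p\log(es)$. On a
taxonomy with all leaves at a fixed depth $h\geq2$ and with $p\geq s^{3h}$,
\[
\Delta^*\asymp\sqrt{\frac{\log p}{n}}+\frac{s\log p}{n}.
\]
The polynomial-time rule of Corollary~\ref{cor:rec} is optimal on these
taxonomies. When $s\omega\sqrt{\log p}\leq1$, it is optimal on every tree
covered by Theorem~\ref{th:low}(c).

\subsection{Comparison with the TARCO bounds}
\label{sec:compare}

\citet{liwang} allow independent rows that are not identically distributed. They
assume that $U_i$ is independent of $(Z_i,e_i)$, that the individual latent log
ratios and their errors have $\psi_2$ norms at most $\nu_Z$ and $\nu_U$, and
that $e_i$ is centered and $\sigma_e$-sub-Gaussian given $Z_i$. Take $\Sigma_U$
known and $\beta^*\neq0$. For $\alpha\in\R$, let $\Omega_\alpha(b)$ be the least
value of $\sum_kw_k^\alpha|\gamma_k|$ over representations
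$b=\sum_k\gamma_k\one_{L_k}$. In this subsection $k$ ranges over non-root nodes.
Put $L_\alpha=\max_kw_k^{1-\alpha}$, $B_\alpha=\max_kw_k^{-\alpha}$,
$\rho=\sqrt{\log(p)/n}+\log(p)/n$, and
\[
\kappa_\alpha^2=\inf\Big\{\frac{h^\top Q_0h}{\Omega_\alpha^2(h)}:
0\neq h\in\cB,\
\Omega_\alpha(\beta^*+h)-\Omega_\alpha(\beta^*)\leq\tfrac12\Omega_\alpha(h)\Big\}.
\]
Up to universal constants, their Theorem 6 assumes $\kappa_\alpha>0$ and
\begin{equation}
\lambda\geq CL_\alpha(\nu_Z+\nu_U)(\sigma_e+\nu_U\|\beta^*\|_1)\rho,\qquad
CL_\alpha^2(\nu_Z+\nu_U)^2\rho\leq\kappa_\alpha^2.
\label{eq:lwcond}
\end{equation}
It concludes that, with high probability, the error $h$ of TARCO satisfies
\begin{equation}
\max\Big\{\Omega_\alpha(h),\frac{\|h\|_1}{L_\alpha},
\frac{\|h\|_\infty}{B_\alpha}\Big\}\leq\frac{6\lambda}{\kappa_\alpha^2},\qquad
\max\{h^\top Q_0h,h^\top Q_Zh\}\leq\frac{36\lambda^2}{\kappa_\alpha^2}.
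\label{eq:lw}
\end{equation}

Suppose that Condition~\ref{cond} holds and $\nu_Z,\nu_U\asymp1$. Let
$S=\|\beta^*\|_1^2/\|\beta^*\|^2$ be the effective number of active leaves. The
choice $h=-\beta^*$ gives
$\kappa_\alpha^2\leq K\|\beta^*\|^2/\Omega_\alpha^2(\beta^*)$. Since
$\|b\|_1\leq L_\alpha\Omega_\alpha(b)$ and
$\|b\|_\infty\leq B_\alpha\Omega_\alpha(b)$, it follows that
$L_\alpha^2/\kappa_\alpha^2\geq S/K$ and
$B_\alpha L_\alpha/\kappa_\alpha^2\geq1/K$. Hence, for every $\alpha$, condition
\eqref{eq:lwcond} forces $n\geq cS^2\log p$. The prediction and sup-norm bounds
in \eqref{eq:lw} are then at least
\[
cS^2\|\beta^*\|^2\log(p)/n\qquad\text{and}\qquad
c\|\beta^*\|\sqrt{S\log(p)/n}.
\]
Table~\ref{tab} is the case $s\asymp1$ and $S\asymp R^2\asymp w_{\min}\asymp p$.

Coordinatewise tail bounds alone do not permit this gain. Remark~\ref{rem:nec}
gives models with three large groups and $\nu_Z,\nu_U\asymp1$ for which a
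prediction error of order $p^3/n$ is unavoidable. Under the original hypotheses,
however, one can pay only for the dependence that is actually present. The
following proposition does so with a corrected Dantzig selector
\citep{ct,brt}, computed from the full sample.

\begin{proposition}[Bounds under the original hypotheses]
\label{prop}
Assume only the stochastic hypotheses of \citet{liwang} stated above, and
$\kappa_\alpha>0$. Let
\[
M_\alpha=\max_{i,k}w_k^{-\alpha}
\big(\|Z_i^\top\one_{L_k}\|_{\psi_2}+\|U_i^\top\one_{L_k}\|_{\psi_2}\big),\qquad
\nu_\beta=\max_i\|U_i^\top\beta^*\|_{\psi_2}.
\]
Suppose $\lambda\geq CM_\alpha(\sigma_e+\nu_\beta)\rho$ and
$CM_\alpha^2\rho\leq\kappa_\alpha^2$, with $C$ universal. With probability at
least $1-Cp^{-2}$, the bounds \eqref{eq:lw} hold for every minimizer of
$\Omega_\alpha(b)$ over $b\in\cB$ subject to
$\max_kw_k^{-\alpha}|\one_{L_k}^\top(\widetilde q-\widehat Qb)|\leq\lambda$.
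\end{proposition}

We always have $M_\alpha\leq2L_\alpha(\nu_Z+\nu_U)$ and
$\nu_\beta\leq\nu_U\|\beta^*\|_1$. Up to constants, the proposition therefore
applies whenever \eqref{eq:lwcond} does. Under Condition~\ref{cond} with
$\tau\asymp1$, it replaces $L_0$ by $\sqrt{L_0}$ and $\|\beta^*\|_1$ by
$\|\beta^*\|$.

\section{Discussion}
\label{sec:disc}

Under Condition~\ref{cond}, measurement error and replication enter the minimax
rates only through $\eps$ and $\omega$. In particular, $m\asymp n$ replicate
pairs are as good as a known covariance, up to constants. The shape of the tree
does not affect the prediction rate, but it does affect the separation needed to
find the groups.

Three questions remain. First, our bounds on $\Delta^*$ need not match when all
three cases of Corollary~\ref{cor:sharp} fail. At unit scales and ignoring
logarithms, this is the range $s>\sqrt n$ with $n/s<D<s^{2+\iota}$. Second, we
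have not shown that the full gain of Theorem~\ref{th:tree} is attainable in
polynomial time. Third, our tuning uses upper bounds on the sparsity and the
noise scales, and the constants have not been optimized. Data-driven tuning and
a numerical comparison with TARCO are left for future work.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Halving the data changes $\eps$ and $\omega$ by constant factors, which we
absorb into $C$. We often use $\omega^2\leq2(1+\tau^2)^2/(n\wedge m)$. The
orthogonal projection onto a subspace $V$ is denoted by $\Pi_V$.

\subsection{Proof of Lemma~\ref{lem:event}}

We use two standard facts \citep[Section 2.7]{ver}. First,
$\|XY\|_{\psi_1}\leq\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Second, a centered $X$ with
$\|X\|_{\psi_1}\leq a$ satisfies $\E e^{tX}\leq e^{Ct^2a^2}$ for $|t|\leq c/a$.
Each $U'_l$ obeys the same exponential moment bound as $U_i$. Write
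\[
u^\top\xi=\frac1n\sum_i\big\{(u^\top\widetilde Z_i)(e_i-U_i^\top\beta^*)
+u^\top\Sigma_U\beta^*\big\}
+\frac1m\sum_l\big\{(u^\top U'_l)(U_l'^\top\beta^*)-u^\top\Sigma_U\beta^*\big\}.
\]
The summands are independent and centered. Their $\psi_1$ norms are at most
$C(1+\tau)(\sigma+\tau R)\leq C\sqrt n\,\eps$ in the first sum and
$C\tau^2R\leq C\sqrt m\,\eps$ in the second. This proves the first bound in
\eqref{eq:mgf}. For the second bound, the corresponding norms are at most
$C(1+\tau^2)\leq C\sqrt n\,\omega$ and $C\tau^2\leq C\sqrt m\,\omega$. The same
reasoning covers $Q_Z$.

For fixed $u,v$, Chernoff's bound with $\lambda=\pm\sqrt x$ shows that
\eqref{eq:unif} fails with probability at most $4e^{-8x}$ if its constant is
large enough. The unit sphere of each subspace has a $1/4$-net with at most
$9^x$ points. Take a union bound over the at most $(9e)^{2x}\leq e^{7x}$ pairs
of net points. Passing from the nets to the spheres costs a factor of at most
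two. \qed

\subsection{Analysis of the two steps}

A \emph{block space} is the set of vectors in $\cB$ that are constant on each
block of a fixed partition of the leaves into intervals. For a block space $V$,
let $\widehat\beta_V$ be the output of Step 1 with $\cS_J\cap V$ in place of
$\cS_J$. Thus $\widehat\beta_{\cB}=\widehat\beta$. The next proof follows the
strategy of \citet{jtk} and \citet{xfn}.

\begin{lemma}
\label{lem:pilot}
Consider a model in $\cP$ and a block space $V\ni\beta^*$ with at most $G$
blocks, where $G\geq s$. If
$s\log(eG/s)\leq x\leq c(n\wedge m)/(1+\tau^2)^2$, then
$\|\widehat\beta_V-\beta^*\|\leq C\eps\sqrt x$ with probability at least
$1-Ce^{-x}$.
\end{lemma}

\begin{proof}
The set $\mathcal U=\cS_{J+2s}\cap V$ is a union of at most
$\exp\{Cs\log(eG/s)\}$ subspaces of dimension at most $Cs$. By
Lemma~\ref{lem:event}, applied with a constant multiple of $x$, we may assume
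that \eqref{eq:unif} holds on $\mathcal U$ and that its second bound is at most
$1/(2K)$.

Let $z=b_t+K^{-1}(\widetilde q-\widehat Qb_t)$. Call an index a \emph{cut} if it
is a jump of $b_{t+1}$ or of $\beta^*$. Let $V'\subseteq\mathcal U$ be the block
space defined by the cuts, and put $z'=\Pi_{V'}z$. By Pythagoras, $b_{t+1}$ is a
point of $\cS_J\cap V'$ nearest to $z'$. We claim that
\begin{equation}
\|b_{t+1}-z'\|^2\leq\frac{4s}{J-2s}\|z'-\beta^*\|^2
\leq\frac{\|z'-\beta^*\|^2}{16K^4}.
\label{eq:proj}
\end{equation}
If there are at most $J$ cuts, then $b_{t+1}=z'$. Otherwise more than $J-2s$
cuts are not jumps of $\beta^*$. Selecting every other one of them gives at
least $(J-2s)/2\geq2s$ disjoint pairs of adjacent blocks, with $\beta^*$
constant on each pair. Replacing $z'$ by its mean on a pair moves it by no more
than the distance between $z'$ and $\beta^*$ on that pair. Make this replacement
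on the $2s$ cheapest pairs. There were at most $J+2s$ cuts, so the result lies
in $\cS_J\cap V'$. This proves \eqref{eq:proj}.

Write $h_t=b_t-\beta^*\in\mathcal U$. Then
\[
z'-\beta^*=\Pi_{V'}\big\{(I-K^{-1}Q_0)h_t-K^{-1}(\widehat Q-Q_0)h_t+K^{-1}\xi\big\}.
\]
On $\cB$, the matrix $I-K^{-1}Q_0$ has norm at most $1-K^{-2}$. Hence
$\|z'-\beta^*\|\leq(1-K^{-2}/2)\|h_t\|+C\eps\sqrt x$. Together with
\eqref{eq:proj}, this yields
\[
\|h_{t+1}\|\leq(1+K^{-2}/4)\|z'-\beta^*\|
\leq(1-K^{-2}/4)\|h_t\|+C\eps\sqrt x.
\]
Iterate, and note that $(1-K^{-2}/4)^tR\leq\eps$ for the prescribed $t$.
\end{proof}

Let $\|h\|_\cA=\inf\{\sum_a|t_a|:h=\sum_{a\in\cA}t_aa\}$.

\begin{lemma}
\label{lem:debias}
Consider a model in $\cP$. In \eqref{eq:debias}, allow $\widehat\beta$ to be any
$\cB$-valued estimator, with error $h$. If $x'=x+\log|\cA|\leq c(n\wedge m)$,
then with probability at least $1-Ce^{-x}$,
\[
|\widehat\theta(\phi)-\phi^\top\beta^*|
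\leq C\eps\sqrt x+C\omega\sqrt{x'}\,\|h\|_\cA.
\]
\end{lemma}

\begin{proof}
The differences cannot run out if $\pi=1$. Otherwise $\sum_tI_t$ has mean
$m'/2$, and it exceeds $m'$ with probability at most $e^{-m'/6}\leq e^{-x}$. We
may therefore analyze \eqref{eq:online} with an unlimited supply of differences.
The matrices $G_t$ are then independent with mean $Q_0$, and $u_t,v_t$ depend
only on earlier rounds. Let $\E_t$ denote expectation given those rounds.

Fix $a\in\cA$, and let $X$ be either $a^\top(\phi-G_tv_t)$ or
$a^\top(G_t-Q_0)v_t$. Given the earlier rounds and $I_t$, the $\psi_1$ norm of
$X$ is at most $C(1+\tau^2+I_t\tau^2/\pi)$. The definitions of $\eta$, $\pi$ and
$\omega$ give
\[
\eta(1+\tau^2+\tau^2/\pi)\leq C\sqrt{x'/(n\wedge m)},\qquad
(1+\tau^2)^2+\tau^4/\pi\leq Cn\omega^2.
\]
The first quantity is small by assumption. Averaging over $I_t$ thus gives
$\E_t(X^2e^{\eta|X|})\leq Cn\omega^2$. Since $e^y\leq1+y+y^2e^{|y|}$,
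\begin{equation}
\E_te^{\eta X}\leq1+\eta\,\E_tX+Cx'/n.
\label{eq:step}
\end{equation}

The choice of $v_t$ ensures that
\[
u_t^\top(\phi-Q_0v_t)\leq\|u_t\|-\frac{Ku_t^\top Q_0u_t}{\|u_t\|}\leq0
\]
when $u_t\neq0$, and the left side vanishes when $u_t=0$. Put
$\Phi_t=\sum_a\exp(\eta a^\top S_t)$. Averaging \eqref{eq:step} with the weights
that define $u_t$, we obtain
\[
\E_t\Phi_t\leq\Phi_{t-1}\{1+\eta u_t^\top(\phi-Q_0v_t)+Cx'/n\}
\leq\Phi_{t-1}(1+Cx'/n).
\]
Hence $\E\Phi_{n'}\leq|\cA|e^{Cx'}$. Next put $S'=\sum_t(G_t-Q_0)v_t$. Its
increments are conditionally centered, so \eqref{eq:step} also gives
$\E\sum_a\exp(\eta a^\top S')\leq|\cA|e^{Cx'}$. By Markov's inequality, both
$\max_aa^\top S_{n'}$ and $\max_aa^\top S'$ are at most $Cx'/\eta$ with
probability at least $1-2e^{-x}$. Because $S_{n'}+S'=n'(\phi-Q_0\bar v)$ and
$\cA=-\cA$,
\begin{equation}
\max_{a\in\cA}|a^\top(\phi-Q_0\bar v)|\leq C\omega\sqrt{x'}.
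\label{eq:inv}
\end{equation}

Finally, with $\xi$ and $\widehat Q$ computed from the first half,
\[
\widehat\theta(\phi)-\phi^\top\beta^*
=\bar v^\top\xi+h^\top(\phi-Q_0\bar v)-h^\top(\widehat Q-Q_0)\bar v.
\]
The vector $\bar v$ is independent of the first half and has norm at most $K$.
By \eqref{eq:mgf} and a union bound over $\cA$, with probability at least
$1-Ce^{-x}$ we have $|\bar v^\top\xi|\leq C\eps\sqrt x$ and
$\max_a|a^\top(\widehat Q-Q_0)\bar v|\leq C\omega\sqrt{x'}$. Combine these
bounds with \eqref{eq:inv}.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:est} and Corollary~\ref{cor:rec}}

Apply Lemma~\ref{lem:pilot} with $V=\cB$, $G=p$ and $x=2s\log(ep/s)\geq2\log p$.
This bounds $\|h\|^2$. We have $h^\top Q_0h\leq K\|h\|^2$, and
Lemma~\ref{lem:event} gives $h^\top Q_Zh\leq(K+1)\|h\|^2$ uniformly over
$\cS_{J+2s}$. This proves \eqref{eq:pred}.

The vector $h$ takes constant values $h_I$ on at most $J+2s+1$ intervals $I$
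that partition the leaves. Since $h=Hh$, the interval dictionary satisfies
\[
\|h\|_\cA\leq\sum_I|h_I|\sqrt{|I|}\leq C\sqrt s\,\|h\|\leq Cs\eps\sqrt{\log p}.
\]
Also $|\cA|\leq p(p+1)$. Apply Lemma~\ref{lem:debias} with $x=3\log p$ to each
contrast $\phi=H\one_{L_k}/\sqrt{w_k}$, for which
$\phi^\top\beta^*=\sqrt{w_k}\mu_k$. A union bound over fewer than $2p$ nodes
proves \eqref{eq:sup}.

On this event, $|d_{\widehat\mu}(u)-d_\mu(u)|\leq2r_n$ for every $u$. For $t$ as
in Corollary~\ref{cor:rec}, we therefore have $d_{\widehat\mu}(u)\leq t$ exactly
when $u\notin\cM$. Hence $\widehat\cG(t)=\cG^*$. \qed

\subsection{Proof of Theorem~\ref{th:tree}}

We select a partition by pairwise tests, in the manner of \citet{birge}.

\paragraph{Candidates.}
A \emph{candidate} is a set $\cN$ of at most $s$ internal nodes with disjoint
leaf sets. Let $\overline\cN$ consist of these nodes and their ancestors. The
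lowest nodes of $\cM$ form a candidate $\cN^*$, because their subtrees are
disjoint and each contains a node with $\gamma_k\neq0$. The set
$\cM=\overline{\cN^*}$ determines $\cG^*$, so it suffices to find $\cN^*$.

For distinct candidates $\cN,\cN'$, put $F=\cN\setminus\overline{\cN'}$ and
$F'=\cN'\setminus\overline\cN$. Label the pair so that $j=|F|\geq|F'|$, breaking
ties by a fixed rule. A node of $\cN\setminus\cN'$ either lies in $F$ or has a
strict descendant in $\cN'$. Such a descendant lies in $F'$, and different nodes
have different descendants. Thus $|\cN\setminus\cN'|\leq|F|+|F'|$. By symmetry,
\begin{equation}
|\cN\mathbin{\triangle}\cN'|\leq4j,\qquad 1\leq j\leq s.
\label{eq:count}
\end{equation}
Let $V$ be the space of vectors in $\cB$ that are constant on $L_k$ for every
$k\notin\overline\cN\cup\overline{\cN'}$. It is a block space with at most
$1+2s(D-1)\leq2sD$ blocks. It contains $\beta^*$ if either candidate is $\cN^*$.

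\paragraph{Pairwise tests.}
For each $u\in F$, choose nodes $k(u)$ and $l(u)$ in the subtree of $u$, and
form
\[
\phi=\frac1{\sqrt j}\sum_{u\in F}
\frac{\one_{L_{k(u)}}/w_{k(u)}-\one_{L_{l(u)}}/w_{l(u)}}
{w_{k(u)}^{-1/2}+w_{l(u)}^{-1/2}}.
\]
The summands lie in the unit ball of $\cB$ and have disjoint supports, so
$\|\phi\|\leq1$. There are at most $(2p)^{2j}\leq p^{4j}$ such contrasts. If
$\cN'=\cN^*$, all of them satisfy $\phi^\top\beta^*=0$. If $\cN=\cN^*$, one of
them satisfies $\phi^\top\beta^*\geq\sqrt j\,\Delta_w/2$.

Set $x=11j\log p$. Suppose that we have estimators $\widetilde\theta(\phi)$ such
that, whenever $\beta^*\in V$,
\begin{equation}
P\big\{|\widetilde\theta(\phi)-\phi^\top\beta^*|>\sqrt j\,r\big\}\leq Ce^{-x}.
\label{eq:need}
\end{equation}
Let $\cN$ win the test if $\max_\phi\widetilde\theta(\phi)>\sqrt j\,r$, and let
$\cN'$ win otherwise. Return the candidate that wins all of its tests, if there
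is one. By \eqref{eq:count}, $\cN^*$ has at most $p^{4j}$ opponents with a given
value of $j$, since there are fewer than $p$ internal nodes. If $\Delta_w>4r$,
then $\cN^*$ wins all of its tests except with probability
$C\sum_{j\geq1}p^{8j-11j}\leq Cp^{-2}$. It remains to establish \eqref{eq:need}.

\paragraph{General trees.}
Use \eqref{eq:debias} with initial estimator $\widehat\beta_V$. Let $\cA$ be the
union of symmetric $1/2$-nets of the unit spheres of the subspaces that make up
$\cS_{J+2s}\cap V$. Then $\log|\cA|\leq Cs\log D$. The convex hull of a
$1/2$-net contains the ball of radius $1/2$, so $\|h\|_\cA\leq2\|h\|$.
Lemma~\ref{lem:pilot} with $G=2sD$ gives $\|h\|\leq C\eps(x+s\log D)^{1/2}$. By
Lemma~\ref{lem:debias}, with probability at least $1-Ce^{-x}$ the estimation
error is at most
\[
C\eps\{\sqrt x+\omega(x+s\log D)\}\leq C\eps(\sqrt x+s\omega\log D).
\]
Both lemmas apply, and $\omega\sqrt x\leq1$, because of \eqref{eq:N} and
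$x+s\log D\leq12s\log p$. This proves \eqref{eq:need} with
$r=C\eps(\sqrt{\log p}+s\omega\log D)$.

\paragraph{Trees satisfying \eqref{eq:N2}.}
Here we use averaged stochastic gradient descent \citep{pj}. Let
$N=\lceil K^2\log(es)\rceil$. Divide the second half of the data into $2N$ equal
batches, discarding any remainder. Let $\widehat Q_t,\widetilde q_t,\xi_t$ be
computed from batch $t$. Define
\[
b_0=\widehat\beta_V,\qquad
b_t=b_{t-1}+K^{-1}\Pi_V(\widetilde q_t-\widehat Q_tb_{t-1}),\qquad
\widetilde\theta(\phi)=\frac1N\sum_{t=N+1}^{2N}\phi^\top b_t.
\]
Let $M$ be the restriction of $I-K^{-1}\Pi_VQ_0$ to $V$, so that
$\|M\|\leq1-K^{-2}$. The errors $h_t=b_t-\beta^*$ satisfy
\[
h_t=Mh_{t-1}+K^{-1}\Pi_V\zeta_t,\qquad
\zeta_t=\xi_t-(\widehat Q_t-Q_0)h_{t-1}.
\]
Lemma~\ref{lem:event} applies to each batch with $(\eps,\omega,n\wedge m)$
replaced, up to constants, by $(\sqrt N\eps,\sqrt N\omega,(n\wedge m)/N)$. Put
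$x_0=11s(D+\log p)$, and note that $2Ne^{-x_0}\leq Ce^{-x}$. By that lemma,
Lemma~\ref{lem:pilot} and \eqref{eq:N2}, with probability at least $1-Ce^{-x}$
we have, for all $t$,
\[
\|h_0\|\leq C\eps\sqrt{s\log p},\qquad
\|\Pi_V\xi_t\|\leq C\eps\sqrt{Nx_0},\qquad
\|\Pi_V(\widehat Q_t-Q_0)\Pi_V\|\leq1/(2K).
\]
On this event, $\|h_t\|\leq(1-K^{-2}/2)\|h_{t-1}\|+C\eps\sqrt{Nx_0}$. Hence
$\max_t\|h_t\|\leq C\eps\sqrt{Nx_0}\leq\eps/\omega$, again by \eqref{eq:N2}.

Unrolling the recursion gives
\[
\widetilde\theta(\phi)-\phi^\top\beta^*
=\frac1N\sum_{t=N+1}^{2N}\phi^\top M^th_0+\frac1N\sum_{t=1}^{2N}a_t^\top\zeta_t,
\]
where the $a_t\in V$ are deterministic and
$\|a_t\|\leq K^{-1}\sum_{i\geq0}\|M\|^i\leq K$. On the event above, the first
term is at most $\|h_0\|/(es)\leq C\eps\sqrt x$ in absolute value. The second
equals $N^{-1}\sum_tY_t$, where
$Y_t=a_t^\top\zeta_t\,1\{\|h_{t-1}\|\leq\eps/\omega\}$. Apply \eqref{eq:mgf} and
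the Cauchy--Schwarz inequality to batch $t$, with $\lambda$ of order
$\sqrt{x/N}$. Given the first half and the earlier batches, the expectation of
$\exp\{\pm\sqrt x\,Y_t/(N\eps)\}$ is then at most $e^{Cx/N}$. Multiplying over
$t$ and applying Markov's inequality gives $|N^{-1}\sum_tY_t|\leq C\eps\sqrt x$
with probability at least $1-2e^{-x}$. This proves \eqref{eq:need} with
$r=C\eps\sqrt{\log p}$. \qed

\subsection{Proofs of Theorem~\ref{th:low} and Corollary~\ref{cor:sharp}}

The idea of aligning many weak coefficients with weak design correlations is
taken from the error-free lower bound of \citet{cg}. The following construction
perturbs $Q_0$ and $\Sigma_U$ together, so that neither the primary sample nor
the replicates reveal the perturbation. Matrices act on $\cB$, and each law is
the joint law of all observations and differences.

\begin{lemma}
\label{lem:gauss}
Let $0<\ell\leq(n\wedge m)/\{64(1+\tau^2)^2\}$. Let $f,g,v\in\cB$ be orthogonal,
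with $\|f\|=\|v\|=1$ and $\|g\|\in\{0,1\}$. There are numbers $\delta,\varrho$
and a law $P_0$, depending on $(g,v)$ only through $\|g\|$, with the following
properties.
\begin{enumerate}
\item[(i)] We have $\sqrt\ell\,\eps/2\leq\delta\leq2\sqrt\ell\,\eps$ and
$\sqrt\ell\,\omega\leq\varrho\leq1/4$.
\item[(ii)] There is a Gaussian model $P_{g,v}$ that satisfies
Condition~\ref{cond} and has coefficient vector
$\beta_{g,v}=(R/2+\delta\varrho)f+\delta v+\delta\varrho g$.
\item[(iii)] If $v'$ is another admissible choice of $v$ and $v^\top v'\geq0$,
then $\int dP_{g,v}\,dP_{g,v'}/dP_0\leq\exp(10\ell\,v^\top v')$.
\item[(iv)] The law $P_0$ is a Gaussian model with coefficient vector $Rf/2$. It
satisfies Condition~\ref{cond} if $\delta\leq\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_0=R/2$, $a=\sqrt{\ell/n}$, $a'=\sqrt{\ell/m}$, $d=f+g$ and
$E=dv^\top+vd^\top$. Define
\begin{align*}
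\varrho&=(1+\tau^2)a+\tau^2a',&
\zeta&=a\{(1+\tau^2)\sigma^2+\tau^2R_0^2\}^{1/2},\\
z&=\zeta+R_0\tau^2a+R_0\tau^2a',&
\delta&=z/(1-\varrho^2\|d\|^2).
\end{align*}
The bound on $\ell$ gives $a,a'\leq1/8$ and $\varrho\leq1/4$. The squares of the
three terms of $z$ sum to a number between $\ell\eps^2/4$ and $\ell\eps^2$.
Since $z\leq\delta\leq8z/7$, part (i) follows.

Under $P_{g,v}$, let $Z_i,U_i,e_i$ be independent centered Gaussians with
\[
Q_0=I-\varrho E,\qquad \Sigma_U=\tau^2(I+a'E),\qquad
\operatorname{var}(e_i)=\sigma^2,
\]
and let $\beta^*=R_0f+\delta(v+\varrho d)$. As $\|E\|\leq\sqrt2$, this proves
(ii). Under $P_0$, take $Q_0=I$, $\Sigma_U=\tau^2I$, $\beta^*=R_0f$ and
$\operatorname{var}(e_i)=\sigma^2+z\delta$. This gives (iv). If $m=\infty$, then
$a'=0$ and all the models share the known $\Sigma_U$.

Under $P_{g,v}$, direct calculation gives
\[
\operatorname{cov}(\widetilde Z_i)=(1+\tau^2)(I-aE),\qquad
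Q_0\beta^*=R_0f+(\zeta-R_0a)v,\qquad
\beta^{*\top}Q_0\beta^*=R_0^2+z\delta.
\]
Let $y_i^\circ=y_i-R_0f^\top\widetilde Z_i/(1+\tau^2)$. Under both laws its
variance is $V_0=\sigma^2+z\delta+\tau^2R_0^2/(1+\tau^2)$. Its covariance with
$\widetilde Z_i$ is $\zeta v$ under $P_{g,v}$ and zero under $P_0$.
Consequently, $(\widetilde Z_i/\sqrt{1+\tau^2},\,y_i^\circ/\sqrt{V_0})$ is
standard Gaussian under $P_0$. Under $P_{g,v}$ its covariance is
$I+uv^\top+vu^\top$, where $v$ is padded with a zero and
\[
u=\big(-ad,\ \zeta/\sqrt{(1+\tau^2)V_0}\big),\qquad \|u\|^2\leq3\ell/n.
\]
If $\tau>0$ and $m<\infty$, each $U'_l/\tau$ has a covariance of the same form,
with $u=a'd$ and $\|u\|^2\leq2\ell/m$. Otherwise the replicates contribute no
factor to the likelihood ratio.

Let $p_A$ be the $N(0,I+A)$ density. For symmetric $A,A'$ of norm less than one,
Gaussian integration gives $\int p_Ap_{A'}/p_0=\det(I-AA')^{-1/2}$. Take
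$A=uv^\top+vu^\top$ and $A'=uv'^\top+v'u^\top$, where $u$ is orthogonal to $v$
and $v'$. Then $AA'=(v^\top v')uu^\top+\|u\|^2vv'^\top$, and the integral equals
\[
(1-\|u\|^2v^\top v')^{-1}\leq\exp(2\|u\|^2v^\top v').
\]
Multiplying over the $n$ observations and $m$ differences proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $c_1=10^{-4}$ and $k=\lfloor s/2\rfloor-2$, so that $s/7\leq k\leq s/2$. For
two disjoint subtrees, a \emph{pair vector} is a unit vector in $\cB$ that is
constant on each of them and zero elsewhere. It has node sparsity at most two.
Below, $f$ is a pair vector, $g$ is zero or a pair vector, and $v$ is a
combination of at most $k$ pair vectors. We always take $\ell\leq c_1s\log p$.
Then Lemma~\ref{lem:gauss} applies by \eqref{eq:N}, and $\delta\leq R/50$. Hence
every $P_{g,v}$ below belongs to $\cP$. Given orthonormal pair vectors
$g_1,\ldots,g_N$, write $v_S=k^{-1/2}\sum_{i\in S}g_i$ for sets $S$ of size $k$.
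In (b) and (c), it suffices to treat the two terms separately.

\emph{Part (a) and the first term of (b).}
Pair up the leaves to obtain $f$, one spare pair vector, and $g_1,\ldots,g_N$
with $N=\lfloor p/2\rfloor-2\geq\max(4k,p/3)$. Because $N\geq4k$, there are $M$
sets $S$ with pairwise symmetric differences larger than $k/2$ and
$\log M\geq0.2k\log(N/k)$ \citep[Lemma 4.10]{mas}. Take $g=0$ and
$\ell=c_1k\log(N/k)$. By Lemma~\ref{lem:gauss}(iii) and Jensen's inequality,
each $P_{0,v_S}$ has Kullback--Leibler divergence at most $10\ell$ from $P_0$.
By Fano's inequality, any rule for identifying $S$ has maximal error probability
at least $1-(10\ell+\log2)/\log M\geq1/4$. The last inequality uses
$\log M\geq0.2\log N$ and $p\geq C_0$. The coefficient vectors are at squared
distance at least $\delta^2/2\geq c\eps^2s\log(ep/s)$ from one another. Since
$Q_0\succeq I/2$ on $\cB$, and projecting $\widehat b$ onto $\cB$ leaves the
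loss unchanged, (a) follows.

Repeat the argument with $v\in\{g_1,\ldots,g_N\}$ and $\ell=c_1\log N$. The
sup-norm distances are now $\delta/\sqrt2\geq c\eps\sqrt{\log p}$. This gives
the first term of (b).

\emph{A mixture bound.}
Suppose that $D'\in(s^2,p]$, $N\geq D'/3$ and $\ell=c_1k\log(D'/s^2)$. Let $g$
be a pair vector orthogonal to $f,g_1,\ldots,g_N$, and let $\bar P_g$ be the
average of $P_{g,v_S}$ over all $S$. For independent uniform $S,S'$, the overlap
$|S\cap S'|$ is hypergeometric. Its moment generating function is at most that
of a binomial variable with parameters $k$ and $k/N$ \citep[Theorem 4]{hoef}.
Hence
\[
1+\chi^2(\bar P_g,P_0)\leq\E e^{10\ell|S\cap S'|/k}
\leq\exp\Big[\frac{k^2}{N}\big\{(D'/s^2)^{10c_1}-1\big\}\Big]\leq e^{10c_1}.
\]
The last step uses $k^2/N\leq s^2/D'$ and $y^\theta-1\leq\theta y$ for $y\geq1$
and $0<\theta\leq1$. Thus any two such mixtures $\bar P_g,\bar P_{g'}$ are within
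total variation distance $1/2$. Every test between them errs with probability at
least $1/4$ under some component. Moreover,
\begin{equation}
\delta\varrho\geq\ell\eps\omega/2\geq cs\eps\omega\log(D'/s^2).
\label{eq:shift}
\end{equation}

\emph{The second term of (b).}
We may assume $p>s^2$. Take $D'=p$, let $g$ be the spare pair vector, and let
$g'=-g$. One fixed coordinate of $\beta^*$ equals $\delta\varrho/\sqrt2$
throughout $\bar P_g$ and $-\delta\varrho/\sqrt2$ throughout $\bar P_{g'}$. The
claim follows from \eqref{eq:shift}.

\emph{The second term of (c).}
We may assume $D>s^2\geq36$. Choose a leaf attaining the maximum that defines
$D$. Its siblings are leaves, since a leaf below an internal sibling would give
a larger value. Let $f$ be the pair vector of this leaf and one sibling. Then
$f$ has exactly $D$ groups. Every node either lies within one of these groups or
contains both leaves of $f$. In the latter case, the range of every coefficient
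vector used below is at least $R/\sqrt2$ on that node.

Pair up the $D-2$ groups on which $f$ vanishes. This gives $g$ and
$g_1,\ldots,g_N$ with $N=\lfloor D/2\rfloor-2\geq D/3$. No leaf is a child of
the root, so some child of the root is a group of $f$ with at least two leaves.
Let $g'$ be the pair vector of two of those leaves. It sums to zero within that
group, and is therefore orthogonal to $f,g_1,\ldots,g_N$.

Take $D'=D$. Every component of $\bar P_g$ has the same partition as $f$, and
has $\Dm\geq R/\sqrt2$. In every component of $\bar P_{g'}$, the group carrying
$g'$ is split. Each nonconstant node within that group has coefficient range at
least $\delta\varrho/\sqrt2$, so $\Dm\geq\delta\varrho/\sqrt2$. An estimator of
$\cG^*$ thus yields a test between the two mixtures, and \eqref{eq:shift} gives
the claim.

\emph{The first term of (c).}
Let $f$ be the pair vector of two sibling leaves below a child of the root with
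the fewest leaves. The other children of the root are groups of $f$. Each has at
least two leaves, and together they have at least $p/2$. They therefore contain
$N\geq p/6$ disjoint pairs of leaves, each within one group, with pair vectors
$g_1,\ldots,g_N$. Take $g=0$ and $\ell=c_1\log N$. Then $\delta\leq\sigma$, so
$P_0\in\cP$. This model has the partition of $f$ and $\Dm=R/\sqrt2$. Each
$P_{0,g_i}$ has a different partition from $P_0$ and has
$\Dm\geq\delta/\sqrt2\geq c\eps\sqrt{\log p}$. The average of these $N$ laws has
$\chi^2$ divergence at most $(e^{10\ell}-1)/N\leq1/4$ from $P_0$. Every test
between them therefore has maximal error probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The lower bound is Theorem~\ref{th:low}(c). For the upper bound, combine
\eqref{eq:sep} with Theorem~\ref{th:tree}. In cases (i) and (iii), this gives
$\Delta^*\leq C\eps\sqrt{\log p}$. In case (ii), use
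$\log D\leq(1+2/\iota)\log(D/s^2)$.
\end{proof}

\begin{remark}[Coordinatewise tails are not enough]
\label{rem:nec}
Let the root have three children with $p/3$ leaves each, and let $V$ be the
two-dimensional block space they define. Carry out the construction of
Lemma~\ref{lem:gauss} in $V$ instead of $\cB$, with $g=0$, $\sigma=1$,
$\tau^2=R^2=p$, $m=\infty$, $\ell=1/100$ and $n\geq(1+p)^2$. Add to each $Z_i$
an independent standard Gaussian vector on the orthogonal complement of $V$ in
$\cB$. Then $Q_0$ has eigenvalues in $[1/2,2]$ on $\cB$, and every log-ratio
error has variance at most $\tau^2\cdot6/p=6$. The laws $P_{0,v}$ and $P_{0,-v}$
each have $\chi^2$ divergence at most $e^{0.1}-1$ from $P_0$, so they are within
total variation distance $1/2$ of each other. Their coefficient vectors are at
squared distance $4\delta^2\geq\ell p^3/n$. Every estimator therefore has
prediction error at least $cp^3/n$ with probability at least $1/4$ under one of
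them.
\end{remark}

\subsection{Proof of Proposition~\ref{prop}}

Put $a_k=w_k^{-\alpha}\one_{L_k}$. As in the proof of Lemma~\ref{lem:event},
$a_k^\top\xi$ is an average of independent centered variables with $\psi_1$
norms at most $CM_\alpha(\sigma_e+\nu_\beta)$. The same holds for
$a_k^\top(\widehat Q-Q_0)a_l$ and $a_k^\top(Q_Z-Q_0)a_l$, with norms at most
$CM_\alpha^2$. Apply Bernstein's inequality and a union bound over nodes and
pairs of nodes. With probability at least $1-Cp^{-2}$, the first quantities are
at most $\lambda$ in absolute value and the others are at most
$\kappa_\alpha^2/2$.

On this event $\beta^*$ is feasible, so the error $h$ of a minimizer satisfies
$\Omega_\alpha(\beta^*+h)\leq\Omega_\alpha(\beta^*)$. Hence
$\kappa_\alpha^2\Omega_\alpha^2(h)\leq h^\top Q_0h$. Write $h=\sum_kt_ka_k$ with
$\sum_k|t_k|=\Omega_\alpha(h)$. Feasibility of both vectors gives
$\max_k|a_k^\top\widehat Qh|\leq2\lambda$, and therefore
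\[
h^\top Q_0h\leq2\lambda\Omega_\alpha(h)+\tfrac12\kappa_\alpha^2\Omega_\alpha^2(h)
\leq2\lambda\Omega_\alpha(h)+\tfrac12h^\top Q_0h.
\]
It follows that $\Omega_\alpha(h)\leq4\lambda/\kappa_\alpha^2$,
$h^\top Q_0h\leq16\lambda^2/\kappa_\alpha^2$ and
$h^\top Q_Zh\leq24\lambda^2/\kappa_\alpha^2$. The remaining bounds follow from
$\|h\|_1\leq L_\alpha\Omega_\alpha(h)$ and
$\|h\|_\infty\leq B_\alpha\Omega_\alpha(h)$. \qed

\end{document}
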